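# A SHARP THRESHOLD FOR CONDITIONALLY UNBIASED BOUNDED INFLUENCE ESTIMATION IN GENERALIZED LINEAR MODELS, WITH EXTENSIONS TO GENERAL REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimality theorem of Künsch, Stefanski and Carroll (1989) assumes that a centering function and a standardizing matrix $B$ exist. They left open whether the necessary condition $b^2\ge p$, for a sensitivity bound $b$ and $p$ parameters, is sufficient. We show that it is not. Working at a fixed parameter value with finite nonsingular information, we give a necessary and sufficient condition for generalized linear models. There is an explicit threshold $b_0$. For $b>b_0$ the matrix $B$ exists and is unique, and their estimator is the only one with their optimality property. For $b<b_0$ no score function has that property. For arbitrary regression models we prove existence above one explicit bound and nonexistence below another. The two bounds differ by a factor of at most $\sqrt2$. They coincide if the response has a density on a connected open set where the likelihood score is analytic. Finally, in generalized linear models we obtain an optimality property whose criterion does not involve the solution. Among monotone conditionally unbiased scores with slope at most one and sensitivity at most $b$, theirs is closest to the likelihood score under every convex loss.

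*Key Words and Phrases:* Bounded Influence, Conditional Fisher Consistency, Generalized Linear Models, Logistic Regression, M-functionals of Scatter, Self-standardized Sensitivity.

## 1. INTRODUCTION

Let a response $y$ have conditional distribution $P_\theta(dy\mid x)$, where $\theta\in\mathbb R^p$ and the explanatory variable $x$ has distribution $F$. A fixed design is included by letting $F$ be its empirical distribution. We hold $\theta$ fixed and drop it from the notation. The likelihood score $\ell=\ell(y,x)$ satisfies $E(\ell\mid x)=0$, and we assume throughout that $J=E(\ell\ell^T)$ is finite and nonsingular.

An M-estimator is conditionally Fisher consistent if its estimating function $\psi$ satisfies

$$E(\psi\mid x)=0. \tag{1.1}$$

By a *score* we mean a square integrable $\mathbb R^p$-valued function $\psi(y,x)$ which satisfies (1.1) and for which $D(\psi)=E(\psi\ell^T)$ is nonsingular. With $W(\psi)=E(\psi\psi^T)$, the influence function and the asymptotic covariance matrix are

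$$IC_\psi=D(\psi)^{-1}\psi,\qquad V(\psi)=D(\psi)^{-1}W(\psi)D(\psi)^{-T}. \tag{1.2}$$

The self-standardized sensitivity $s(\psi)$ of Krasker and Welsch (1982) is given by

$$s(\psi)^2=\operatorname{ess\,sup}\ \psi^TW(\psi)^{-1}\psi . \tag{1.3}$$

We identify functions that agree almost surely. Inequalities between symmetric matrices are in the positive semidefinite order.

For a bound $b>0$, Künsch, Stefanski and Carroll (1989), henceforth KSC, proposed

$$\psi_{cond}=(\ell-c)\min\left(1,\ b/\{(\ell-c)^TB^{-1}(\ell-c)\}^{1/2}\right). \tag{1.4}$$

The vector $c=c(x)$ and the positive definite matrix $B$ have to solve

$$E(\psi_{cond}\mid x)=0,\qquad E(\psi_{cond}\psi_{cond}^T)=B. \tag{1.5}$$

Call a score $\psi_0$ *self-optimal* if $s(\psi_0)\le b$ and $\psi_0$ minimizes $\operatorname{tr}\{V(\psi)V(\psi_0)^{-1}\}$ among all scores with $IC_\psi^TV(\psi_0)^{-1}IC_\psi\le b^2$. The main result of KSC, their Theorems 3.1 and 3.2, is that $\psi_{cond}$ is self-optimal provided (1.5) has a solution. They note two gaps. It was not known whether the necessary condition $b^2\ge p$ guarantees a solution, and the criterion involves the solution itself.

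In section 2 we show that $b^2\ge p$ is not enough. In section 3 we determine exactly when (1.5) is solvable in a generalized linear model, prove uniqueness above the threshold, and prove a converse to the theorem of KSC. We also treat arbitrary models. There the threshold is exact for continuous responses with analytic scores and is otherwise located within a factor $\sqrt2$. Section 4 returns to generalized linear models. It gives a convergent iteration for $B$ and, within a class of monotone scores, a criterion free of the solution. Section 5 contains examples.

The closest earlier work concerns M-functionals of scatter. Without an explanatory variable, (1.5) is a pair of location and scatter equations for the law of $\ell$. Maronna (1976) obtains a solution when the supremum of the masses of hyperplanes is less than $1-p/b^2$. For scatter alone, sharp conditions involve subspaces of every dimension, see Kent and Tyler (1991) and Dümbgen, Pauly and Schweizer (2015). These results essentially settle linear regression with normal errors, where $c=0$.

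The sharp results rest on minimizing a criterion function. Equations (1.5) do not come with one, since the weights enter the first equation linearly and the second quadratically. They also contain a separate location for every $x$. We keep the asymptotic analysis along matrix exponentials used by Auderset, Mazza and Ruh (2005) and Dümbgen et al. (2015), but replace minimization by Brouwer's theorem. The new ingredients are Lemmas 3.1 and 3.3, which control the centering. In particular, Theorem 3.2 weakens Maronna's condition for these equations even when there is no explanatory variable.

When the influence function is measured in a norm fixed in advance, existence of optimal scores is well understood, see Rieder (1994). Here the norm depends on the solution. This is also the case in Hampel, Ronchetti, Rousseeuw and Stahel (1986, Sec. 4.3), Stefanski, Carroll and Ruppert (1986), and Mancini, Ronchetti and Trojani (2005).

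## 2. LOGISTIC REGRESSION WITH A SMALL BOUND

We begin with a case where conditional unbiasedness by itself rules out values of $b^2$ near $p$. Let $y\in\{0,1\}$ have success probability $\pi=\pi(x)=\{1+\exp(-x^T\theta)\}^{-1}$.

**THEOREM 2.1:** *In logistic regression every score satisfies*

$$s(\psi)^2\ \ge\ p\,/\,E\exp(-|x^T\theta|). \tag{2.1}$$

**PROOF:** By (1.1), $\psi=(y-\pi)f(x)$ for some vector function $f$. Put $t=f^TW(\psi)^{-1}f$. Then $\max(\pi,1-\pi)^2\,t\le s(\psi)^2$, so

$$p=E\{\pi(1-\pi)t\}\le s(\psi)^2\,E\,\frac{\min(\pi,1-\pi)}{\max(\pi,1-\pi)}=s(\psi)^2\,E\exp(-|x^T\theta|).\qquad\square$$

The right side of (2.1) exceeds $p$ unless $x^T\theta=0$ almost surely. If the model has an intercept, the right side tends to infinity with the intercept. Hence no fixed $b$ makes (1.5) solvable for all $\theta$.

## 3. GENERALIZED LINEAR MODELS AND GENERAL MODELS

Suppose first that

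$$\ell(y,x)=\sigma(y,x)\,z(x), \tag{3.1}$$

where $z\in\mathbb R^p$ and the scalar $\sigma$ has conditional mean zero and finite positive conditional variance. A generalized linear model with canonical link has $\sigma=y-E(y\mid x)$ and $z=x$. Other links multiply $z$ by a scalar function of $x$.

For scalar or vector $u$ write $H_a(u)=u\min(1,a/|u|)$. Given $x$ and $a>0$, choose $\gamma$ by the intermediate value theorem so that $\xi_a=H_a(\sigma-\gamma)$ has conditional mean zero. By monotonicity in $\gamma$, all such choices give the same $\xi_a$. Put

$$v(x,a)=E(\xi_a^2\mid x),\qquad k(x,a)=v(x,a)/a^2. \tag{3.2}$$

With $c=\gamma z$ we have $\psi_{cond}=\xi_{a_B}z$, and (1.5) becomes

$$B=E\{v(x,a_B)\,zz^T\},\qquad a_B=b/(z^TB^{-1}z)^{1/2}. \tag{3.3}$$

Lemma 3.2 below shows that no other choice of $c$ gives a different function. Integrands are taken to be zero where $z=0$.

The behavior of $k$ for small $a$ is decisive. Let $\nu$ be a conditional median of $\sigma$. Let $q_-,q_0,q_+$ be the conditional probabilities that $\sigma$ is below, at and above $\nu$. Define $\zeta_0=\operatorname{sign}(\sigma-\nu)$ for $\sigma\ne\nu$ and $\zeta_0=(q_--q_+)/q_0$ for $\sigma=\nu$, with $0/0=0$. Then $|\zeta_0|\le1$, $E(\zeta_0\mid x)=0$, and we set

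$$\kappa(x)=E(\zeta_0^2\mid x)=1-q_0+(q_+-q_-)^2/q_0. \tag{3.4}$$

**LEMMA 3.1:** *Fix $x$ and let all expectations be conditional on $x$.*

*i) Let $\xi$ be a nondecreasing function of $\sigma$ with Lipschitz constant at most one, $E\xi=0$ and $|\xi|\le a$. Then*
$$E\xi^2+E(\xi_a-\xi)^2\le v(a),\qquad E(\xi\sigma)\le E(\xi_a\sigma).$$

*ii) The function $v$ is continuous and nondecreasing, with $0<v\le E\sigma^2$. The function $k$ is nonincreasing, and $k(a)\to\kappa$ as $a\to0$. In particular $\kappa$ does not depend on the choice of median.*

*iii) If $k(a)=k(a')$ for some $a<a'$, then $k(a)=\kappa$.*

**PROOF:** i) The difference $\delta=\xi_a-\xi$ is nonpositive for $\sigma\le\gamma-a$, nondecreasing on $[\gamma-a,\gamma+a]$, and nonnegative for $\sigma\ge\gamma+a$. So it changes sign at most once, from minus to plus, and $E\delta=0$. For any nondecreasing integrable $f$ we can therefore choose a constant $t$ with $\delta\{f(\sigma)-t\}\ge0$, which gives $E\{\delta f(\sigma)\}\ge0$. This is the usual single crossing argument. Take $f=\xi$ and $f(\sigma)=\sigma$, and note that $v(a)=E\xi^2+E\delta^2+2E(\delta\xi)$.

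ii) Let $a<a'$. Apply i) to $\xi_a$ at level $a'$, and to $(a/a')\xi_{a'}$ at level $a$. This gives
$$v(a)\le v(a')\le(a'/a)^2v(a),$$
which proves continuity and both monotonicity statements. We have $v>0$ because $\sigma$ is not constant, and $v\le E\sigma^2$ because a contraction does not increase variance.

The value $\zeta_a=\xi_a/a$ maximizes $t(\sigma-\gamma)-at^2/2$ over $|t|\le1$. Comparing with $t=\zeta_0$ and integrating, we get
$$E\{|\zeta_0-\zeta_a|\,|\sigma-\nu|\}=E\{(\zeta_0-\zeta_a)\sigma\}\le a/2 .$$
Thus $\zeta_a\to\zeta_0$ in probability on $\{\sigma\neq\nu\}$. If $q_0>0$, the values at $\nu$ converge too, because both functions have mean zero. Hence $k(a)\to\kappa$.

iii) Part i), applied to $(a/a')\xi_{a'}$, shows that $\zeta_a=\zeta_{a'}$. On $\{|\zeta_a|<1\}$ these are linear functions of $\sigma$ with different slopes, so $\sigma$ takes at most one value there. Therefore, for some $\nu'$, we have $\zeta_a=\operatorname{sign}(\sigma-\nu')$ whenever $\sigma\ne\nu'$. Since $E\zeta_a=0$, the point $\nu'$ is a median and $\zeta_a$ is the corresponding $\zeta_0$. $\square$

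Let $a_0(x)=\sup\{a>0:k(x,a)=\kappa(x)\}$, with $a_0=0$ if there is no such $a$.

**Example 3.1: Discrete Responses.** In logistic regression $\xi_a=(y-\pi)\min\{1,a/\max(\pi,1-\pi)\}$. Hence $\kappa=\exp(-|x^T\theta|)$ and $a_0=\max(\pi,1-\pi)$. A Poisson response with mean $\lambda\le\log2$ has median zero, and $\kappa=e^\lambda-1$.

**Example 3.2: Continuous Responses.** For normal or gamma responses $\kappa=1$. The support is an interval, so $|\xi_a|<a$ with positive probability for every $a$. Hence $a_0=0$.

For a linear subspace $L\ne\mathbb R^p$, including $L=\{0\}$, write $\operatorname{codim}L=p-\dim L$. Define

$$m(L)=E\{\kappa(x)\,1(z\notin L)\},\qquad b_0^2=\max_L\ \frac{\operatorname{codim}L}{m(L)}. \tag{3.5}$$

The function $m$ is positive because $J$ is nonsingular. By Fatou's lemma it is lower semicontinuous on the compact set of subspaces of any given dimension. So the maximum is attained and finite.

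**THEOREM 3.1:** *Assume (3.1).*

*i) If $b>b_0$, then (3.3) has exactly one positive definite solution. The resulting $\psi_{cond}$ is self-optimal, and it is the only self-optimal score up to multiplication by a nonsingular matrix.*

*ii) If $b<b_0$, then (3.3) has no solution and no score is self-optimal.*

*iii) If $b=b_0$, then (3.3) has a solution if and only if every $L$ attaining the maximum in (3.5) has the following two properties:*

*(a) there is a complementary subspace $L'$ with $\Pr(z\in L\cup L')=1$;*

*(b) $a_0(x)|z|$ is essentially bounded away from zero on $\{z\notin L\}$.*

If no proper subspace contains $z$ with positive probability, then $b_0^2=p/E\kappa$. In general $b_0^2=p$ holds exactly when $\kappa=1$ almost surely and $\Pr(z\in L)\le(\dim L)/p$ for all $L$.

Most of Theorem 3.1 follows from the proof of the next result, which does not require (3.1). Put

$$\alpha_L(x)=\max_{d\in\mathbb R^p}\Pr(\ell\in d+L\mid x),\qquad \underline m(L)=E(1-\alpha_L),\qquad \overline m(L)=E\min(1,\,2-2\alpha_L),$$

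$$b_-^2=\sup_L\frac{\operatorname{codim}L}{\overline m(L)},\qquad b_+^2=\sup_L\frac{\operatorname{codim}L}{\underline m(L)}. \tag{3.6}$$

**THEOREM 3.2:** *In any model with finite nonsingular $J$, we have $p\le b_-^2\le b_+^2\le2b_-^2<\infty$.*

*i) If $b>b_+$, then (1.5) has a solution. Up to multiplication by nonsingular matrices, the self-optimal scores are exactly the functions (1.4) obtained from solutions of (1.5).*

*ii) If $b<b_-$, then (1.5) has no solution and no score is self-optimal.*

*iii) Suppose that, given $x$, the response has a Lebesgue density on a connected open set on which $\ell$ is real analytic in $y$. Then*
$$b_-^2=b_+^2=\sup_L\ \frac{\operatorname{codim}L}{\Pr(\ell\notin L)} .$$

The proofs use two lemmas. Let $\mathcal K$ be the closed convex subset of $L_2$ consisting of the $\mathbb R^p$-valued functions $\phi$ with $|\phi|\le b$ and $E(\phi\mid x)=0$.

**LEMMA 3.2:** *For every $p\times p$ matrix $A$ there is a measurable $\mu(x)$ such that $\phi_A=H_b(A\ell-\mu)$ lies in $\mathcal K$. For any such $\mu$, $\phi_A$ is the $L_2$ projection of $A\ell$ on $\mathcal K$.*

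**PROOF:** $H_b$ is the gradient of the convex function $\rho(u)=\int_0^{|u|}\min(t,b)\,dt$. By Jensen's inequality $E\{\rho(A\ell-\mu)\mid x\}\ge\rho(\mu)$, so the left side has a minimizer in $\mu$. The minimizer of least norm is measurable in $x$, and differentiation gives $E(\phi_A\mid x)=0$.

Since $H_b$ is the projection on the ball of radius $b$, we have $(A\ell-\mu-\phi_A)^T(\phi-\phi_A)\le0$ for all $\phi\in\mathcal K$. Taking conditional expectations removes $\mu$. Thus $E\{(A\ell-\phi_A)^T(\phi-\phi_A)\}\le0$, which characterizes the projection. $\square$

Projections are contractions, so $\phi_A$ and $\Sigma(A)=E(\phi_A\phi_A^T)$ depend continuously on $A$. Also $\phi_{OA}=O\phi_A$ for orthogonal $O$. Taking $A=B^{-1/2}$ and $c=A^{-1}\mu$, we see that solving (1.5) amounts to finding a positive definite $A$ with

$$\Sigma(A)=I, \tag{3.7}$$

and then $\psi_{cond}=A^{-1}\phi_A$.

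**LEMMA 3.3:**

*i) For any matrix $A$ and any orthogonal projection $Q$, $\ E|Q\phi_A|^2\le2b\,E|QA\ell|$.*

*ii) If $P$ is an orthogonal projection with $PAL=\{0\}$, then $E|P\phi_A|^2\le b^2\,\overline m(L)$.*

*iii) Let $A_n$ be positive semidefinite with eigenvalues $\lambda_{1n}\ge\dots\ge\lambda_{pn}$, and put $\lambda_{p+1,n}=0$. Let $P_n$ be the projection on the first $r$ eigenvectors, and let $\tau_n=\max(1,\lambda_{r+1,n})$. Suppose that $\lambda_{rn}/\tau_n\to\infty$ and that $P_n$ converges to a projection $P$ with null space $L$. Then*
$$\liminf E|P_n\phi_{A_n}|^2\ge b^2\,\underline m(L).$$

*iv) Under (3.1), parts ii) and iii) hold with $m$ in place of $\overline m$ and $\underline m$.*

**PROOF:** We work conditionally on $x$. The assertions then follow by integration, with Fatou's lemma for the lower limits. Write $\phi_A=w\,(A\ell-\mu)$, where $0<w\le1$.

i) The centering gives $\mu\,Ew=E(wA\ell)$. Hence $E|Q\phi_A|\le E(w|QA\ell|)+|Q\mu|\,Ew\le2E|QA\ell|$. Now use $|Q\phi_A|\le b$.

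ii) Let $G=\{\ell\in d+L\}$ have probability $\alpha_L$. On $G$ the vector $P\phi_A$ is a positive multiple of the fixed vector $P(Ad-\mu)$. Therefore
$$E(|P\phi_A|1_G)=|E(P\phi_A1_G)|=|E(P\phi_A1_{G^c})|\le b(1-\alpha_L).$$
It follows that $E|P\phi_A|^2\le bE|P\phi_A|\le2b^2(1-\alpha_L)$. The bound $b^2$ is trivial.

iii) Write $u_n=A_n\ell-\mu_n$, $\phi_n=H_b(u_n)$ and $Q_n=I-P_n$. Pass to a subsequence along which the conditional lower limit is attained. Further subsequences may then be taken freely.

For large $n$ there is a $d_n$ in the range of $P_n$ with $A_nd_n=P_n\mu_n$, so
$$|P_nu_n|\ge\lambda_{rn}|P_n\ell-d_n|.$$
We may assume that $d_n\to d$ or $|d_n|\to\infty$. Let $G=\{P\ell=d\}$ in the first case, and let $G$ be empty in the second. Then $\Pr(G)\le\alpha_L$, and $|P_nu_n|/\tau_n\to\infty$ outside $G$. In particular, at each point outside $G$ we eventually have $|\phi_n|=b$. It is therefore enough to show that $Q_n\phi_n\to0$ in probability outside $G$.

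We have $Q_nu_n=Q_nA_n\ell+g_n$, where $g_n=-Q_n\mu_n$ and $|Q_nA_n\ell|\le\tau_n|\ell|$. If $|g_n|/\tau_n$ is bounded, then $|Q_nu_n|/|P_nu_n|\to0$ outside $G$, as required.

Otherwise we may assume that $|g_n|/\tau_n\to\infty$. Put $e_n=g_n/|g_n|$ and $G_n=\{\tau_n|\ell|\le|g_n|/3\}$, so that $\Pr(G_n)\to1$. On $G_n$ we have $e_n^Tu_n\ge\frac23|g_n|\ge\frac12|Q_nu_n|$, and hence $|Q_n\phi_n|\le2e_n^T\phi_n$. Since $E\phi_n=0$,
$$E(|Q_n\phi_n|1_{G_n})\le2E(e_n^T\phi_n1_{G_n})=-2E(e_n^T\phi_n1_{G_n^c})\le2b\Pr(G_n^c)\to0 .$$

iv) Here $\phi_A=\xi_aAz$ with $a=b/|Az|$, and $\phi_A=0$ if $Az=0$. For $Az\ne0$,

$$E(|P\phi_A|^2\mid x)=b^2\,k(x,b/|Az|)\,|PAz|^2/|Az|^2. \tag{3.8}$$

In the setting of ii) this is at most $b^2\kappa\,1(z\notin L)$ by Lemma 3.1. In the setting of iii), let $z\notin L$. Then $|P_nA_nz|/\tau_n\to\infty$ and $|Q_nA_nz|\le\tau_n|z|$, so (3.8) tends to $b^2\kappa$. $\square$

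**PROOF OF THEOREM 3.2:** The inequalities between $p$, $b_-^2$ and $b_+^2$ follow from $\underline m\le\overline m\le\min(1,2\underline m)$. For finiteness, let $\ell'$ be a conditionally independent copy of $\ell$. Since $\Pr(\ell-\ell'\in L\mid x)\ge\alpha_L^2$, any unit vector $e\perp L$ satisfies
$$2\underline m(L)\ge\Pr\{e^T(\ell-\ell')\ne0\}.$$
The right side is positive and lower semicontinuous on the unit sphere, so it is bounded away from zero.

*Step 1: Existence.* Let $b>b_+$. We claim that

$$\operatorname{tr}[T\{\Sigma(e^T)-I\}]>0 \tag{3.9}$$

for all symmetric $T$ of sufficiently large Frobenius norm $\|T\|$. By Brouwer's theorem, a continuous vector field that points outward on a sphere has a zero inside it. So (3.9) yields a solution $A=e^T$ of (3.7).

Suppose that (3.9) fails along a sequence with $\|T_n\|\to\infty$. Pass to a subsequence along which the eigenvalues of $T_n/\|T_n\|$ tend to $t_1\ge\dots\ge t_p$, not all zero. We may also assume that corresponding orthonormal eigenvectors $e_{jn}$ converge and that $e_{jn}^T\Sigma(e^{T_n})e_{jn}\to s_j$. Write $t_j^+=\max(t_j,0)$ and $t_{p+1}^+=0$. Summation by parts gives

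$$0\ \ge\ \sum_jt_j(s_j-1)=\sum_{t_j<0}|t_j|(1-s_j)+\sum_{r=1}^p(t_r^+-t_{r+1}^+)(s_1+\dots+s_r-r).$$

If $t_j<0$, then $s_j=0$ by Lemma 3.3 i). If $t_r^+>t_{r+1}^+$, then Lemma 3.3 iii) applies to $A_n=e^{T_n}$ with a subspace $L$ of codimension $r$. It gives $s_1+\dots+s_r\ge b^2\underline m(L)>r$. The right side of the display is thus positive, a contradiction.

*Step 2: A reformulation.* Let $\psi_0$ be a score with $s(\psi_0)\le b$. Put $\phi_0=W(\psi_0)^{-1/2}\psi_0$, $D_0=E(\phi_0\ell^T)$ and
$$\mathcal C=\{\phi\in\mathcal K:E(\phi\ell^T)=D_0\}.$$
Then $V(\psi_0)^{-1}=D_0^TD_0$. The map $\psi\mapsto\phi=D_0\,IC_\psi$ takes the competitors of $\psi_0$ onto $\mathcal C$ and turns the trace criterion into $E|\phi|^2$. So $\psi_0$ is self-optimal if and only if $\phi_0$ is the unique element of least norm in $\mathcal C$.

This gives back the theorem of KSC. If $\Sigma(A)=I$ and $u=A\ell-\mu$, then $E\{\phi_A(A\ell)^T\}=E(wuu^T)\ge I$, so $\phi_A$ is a score. On the corresponding set $\mathcal C$ the difference $E|\phi-A\ell|^2-E|\phi|^2$ is constant. By Lemma 3.2, $\phi_A$ is self-optimal.

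*Step 3: Approximation.* Now let $\psi_0$ be any self-optimal score. Let $\phi_n$ minimize
$$E|\phi|^2+n\|E(\phi\ell^T)-D_0\|^2$$
over $\mathcal K$. The minimum is at most $E|\phi_0|^2$. Hence every weak limit point of $\phi_n$ lies in $\mathcal C$ and has norm at most that of $\phi_0$, so it equals $\phi_0$. Since $E|\phi_n|^2\le E|\phi_0|^2$, the convergence is strong.

The first order condition for $\phi_n$ is $E\{(A_n\ell-\phi_n)^T(\phi-\phi_n)\}\le0$ for all $\phi\in\mathcal K$, where $A_n=n\{D_0-E(\phi_n\ell^T)\}$. Thus $\phi_n=\phi_{A_n}$, and

$$\phi_{A_n}\to\phi_0\ \text{ in }L_2,\qquad\Sigma(A_n)\to I. \tag{3.10}$$

*Step 4: Nonexistence.* Let $L$ have codimension $r$. Choose orthogonal projections $P_n$ of rank $r$ with $P_nA_nL=\{0\}$. By (3.10) and Lemma 3.3 ii),
$$r=\lim\operatorname{tr}\{P_n\Sigma(A_n)\}\le b^2\,\overline m(L).$$
So a self-optimal score can exist only if $b\ge b_-$. With Step 2 this proves ii).

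*Step 5: The converse.* Let $b>b_+$. Write $A_n=O_nR_n$ with $O_n$ orthogonal and $R_n$ positive semidefinite, so that $\Sigma(R_n)\to I$. Let $\lambda_{rn}$ be the ordered eigenvalues of $R_n$, and suppose that $R_n$ is unbounded. We have
$$\max(1,\lambda_{1n})=\prod_{r=1}^p\frac{\max(1,\lambda_{rn})}{\max(1,\lambda_{r+1,n})}.$$
Hence the hypotheses of Lemma 3.3 iii) hold for some $r$ along a subsequence. This gives $r\ge b^2\underline m(L)$ for a subspace of codimension $r$, contrary to $b>b_+$.

Therefore $A_n$ has a limit point $A$, with $\phi_0=\phi_A$ and $\Sigma(A)=I$. By Lemma 3.3 i), $A$ is nonsingular. In its polar decomposition $A=OR$, the matrix $R$ solves (3.7) and $\phi_0=O\phi_R$. This completes the proof of i).

*Step 6: Analytic scores.* A real analytic function on a connected open set vanishes either identically or on a null set. Under the assumption of iii) we thus have $\alpha_L(x)\in\{0,1\}$. If $\alpha_L(x)=1$, the coset carrying $\ell$ is $L$ itself, because $E(\ell\mid x)=0$. Hence $\underline m(L)=\overline m(L)=\Pr(\ell\notin L)$. $\square$

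**PROOF OF THEOREM 3.1:** By Lemma 3.3 iv), Steps 1–5 hold with $m$ in place of $\underline m$ and $\overline m$, and with $b_0$ in place of $b_+$ and $b_-$. It remains to prove that $B$ is unique for $b>b_0$, and to prove iii).

*Uniqueness.* Suppose there are two solutions. A nonsingular linear change of $z$ leaves $b_0$ unchanged, so we may take them to be $B_1=I$ and $B_2=e^{-T}$ with $T\ne0$ symmetric. Put $k_i=k(x,a_{B_i})$. For $z\ne0$ let $f(t)=\log(z^Te^{tT}z)$ and $\delta=f(1)-f(0)$. The function $f$ is convex, and strictly convex unless $z$ is an eigenvector of $T$.

Multiply (3.3) for $B_i$ by $TB_i^{-1}$ and take traces. This gives
$$\operatorname{tr}T=b^2E\{k_1f'(0)\}=b^2E\{k_2f'(1)\}.$$
Subtracting, we obtain

$$E\big[\,k_2\{f'(1)-\delta\}+(k_2-k_1)\delta+k_1\{\delta-f'(0)\}\,\big]=0 .$$

The outer terms are nonnegative by convexity. The middle term is nonnegative because $a_{B_2}=a_{B_1}e^{-\delta/2}$ and $k$ is nonincreasing. So all three vanish almost surely.

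Since $k_i>0$, almost every nonzero $z$ is an eigenvector of $T$, with eigenvalue $\delta$. Let $L$ be the null space of $T$. For almost every $z\notin L$ we then have $z\perp L$, $\delta\neq0$ and $k_1=k_2$. Lemma 3.1 iii) gives $k_1=\kappa$ for these $z$. Taking the trace of (3.3) over $L^\perp$ at $B_1=I$, we obtain $\operatorname{codim}L=b^2m(L)$. This contradicts $b>b_0$.

*Necessity in iii).* Call a proper subspace $L$ *tight* if $\operatorname{codim}L=b^2m(L)$. Let $B$ be a solution, $A=B^{-1/2}$, and $P$ the projection on $(AL)^\perp$. Then (3.8) has expectation $\operatorname{codim}L$ and is bounded by $b^2\kappa\,1(z\notin L)$. If $L$ is tight, the bound is attained almost surely. So $z\notin L$ implies $Az\perp AL$ and $b/|Az|\le a_0(x)$. These give (a) and (b).

*Sufficiency in iii).* We show by induction on $p$ that a solution exists whenever $b\ge b_0$ and all tight subspaces satisfy (a) and (b). Splitting along tight subspaces is a device familiar from Brascamp–Lieb inequalities, see Bennett, Carbery, Christ and Tao (2008). If no subspace is tight, part i) applies.

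Suppose that $\{0\}$ is the only tight subspace. We use the existence theorem for Tyler's scatter functional (Dümbgen et al., 2015, Sec. 4.2). It states that if a probability measure $\Lambda$ on $\mathbb R^p\setminus\{0\}$ satisfies $\Lambda(L)<(\dim L)/p$ for $0<\dim L<p$, then some positive definite $B$ solves
$$B=p\int\frac{zz^T}{z^TB^{-1}z}\,\Lambda(dz).$$
The measure $\Lambda(\cdot)=(b^2/p)E\{\kappa\,1(z\in\cdot,\ z\ne0)\}$ meets these conditions. Every positive multiple of $B$ solves the same equation. For a small enough multiple, (b) gives $a_B<a_0$ for almost every $z\ne0$. Then $k(x,a_B)=\kappa$, and the equation is (3.3).

Suppose finally that some $L\ne\{0\}$ is tight, with $L'$ as in (a). By the problem *restricted to* $L$ we mean the one with $\mathbb R^p$ replaced by $L$ and $z$ by $z1(z\in L)$. Let $M$ be a proper subspace of $L$. The events $\{z\in L\setminus M\}$ and $\{z\notin M+L'\}$ agree almost surely, and $\dim L-\dim M=\operatorname{codim}(M+L')$. So the restricted threshold is at most $b$, and $M$ is tight in the restricted problem exactly when $M+L'$ is tight in the original one.

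In that case (b) carries over to $M$. Let $C$ be the complement of $M+L'$ given by (a). Almost every $z\in L$ lies in $M$ or in $C\cap L$, and these two subspaces span $L$ because the restricted threshold is finite. So (a) carries over as well. The same argument applies to $L'$.

By induction both restricted problems have solutions. In a basis adapted to $L\oplus L'$, the block diagonal matrix formed from them solves (3.3). $\square$

Neither bound in Theorem 3.2 can be improved in general using only the functions $\alpha_L$. Take logistic regression at $\theta=0$, and binomial regression with two trials at $\theta=0$, with the same design. In both models $\alpha_L(x)$ equals $\frac12$ for $x\notin L$ and $1$ otherwise. In the first, $\kappa=1$ and $b_0=b_-$. In the second, $\kappa=\frac12$ and $b_0=b_+=\sqrt2\,b_-$.

## 4. COMPUTING THE MATRIX B, AND A CRITERION FREE OF THE SOLUTION

Throughout this section we assume (3.1). For positive semidefinite $B$ and $z\ne0$, let $a_B$ be the largest $a\ge0$ with $a^2zz^T\le b^2B$. This agrees with (3.3) for nonsingular $B$, and it is zero when $z$ is outside the range of $B$. Put $v(x,0)=0$ and

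$$S(B)=E\{v(x,a_B)zz^T\}. \tag{4.1}$$

By Lemma 3.1 ii), $S$ preserves order, $S(B)\le J$, and $S(\lambda B)\le\lambda S(B)$ for $\lambda\ge1$. Such monotonicity has long been used for scatter equations, see Maronna (1976) and Huber (1981, Ch. 8). The lemma shows that it survives the conditional centering.

**THEOREM 4.1:** *For every $b>0$ the iterates $S^n(J)$ decrease to a fixed point $B_\infty$ of $S$.*

*i) Every positive semidefinite $W$ with $W\le S(W)$ satisfies $W\le B_\infty$. In particular, (3.3) has a solution if and only if $B_\infty$ is nonsingular.*

*ii) If $b>b_0$, the iterates from any positive definite starting matrix converge to the solution of (3.3).*

*iii) The range of $B_\infty$ maximizes $\Delta(L)=\operatorname{codim}L-b^2m(L)$ over all subspaces, where $\Delta(\mathbb R^p)=0$.*

**PROOF:** Since $S(J)\le J$, the matrices $B_n=S^n(J)$ decrease to a limit $B_\infty$. From the definition, $a_{B_n}\downarrow a_{B_\infty}$. Dominated convergence gives $S(B_\infty)=B_\infty$.

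i) We have $W\le S(W)\le J$, and then $W\le B_n$ for all $n$ by induction.

ii) Let $B$ be the solution. Choose $\lambda>1$ so that the starting matrix lies between $B/\lambda$ and $\lambda B$. The iterates of $B/\lambda$ increase and stay below $B$. Those of $\lambda B$ decrease and stay above $B$. As $S$ is continuous on positive definite matrices, both limits solve (3.3), and so both equal $B$. The iterates of the starting matrix lie between these two sequences.

iii) By upper semicontinuity $\Delta$ has maximizers. Let $L_1$ be one of least dimension. For every proper subspace $L$ of $L_1$, the inequality $\Delta(L)<\Delta(L_1)$ reads
$$\dim L_1-\dim L<b^2E\{\kappa\,1(z\in L_1\setminus L)\}.$$
Theorem 3.1 i), for the problem restricted to $L_1$, therefore gives a fixed point of $S$ with range $L_1$. (If $L_1=\{0\}$, take the zero matrix.) By i), $L_1$ is contained in the range $L_\infty$ of $B_\infty$.

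Now $B_\infty$ solves the problem restricted to $L_\infty$. So Theorem 3.1 ii) gives
$$\dim L_\infty-\dim L_1\le b^2E\{\kappa\,1(z\in L_\infty\setminus L_1)\},$$
that is, $\Delta(L_\infty)\ge\Delta(L_1)$. $\square$

Call a score *monotone* if $\psi=\xi(\sigma,x)z$, where $\xi$ is nondecreasing in $\sigma$ with Lipschitz constant at most one. The likelihood score and $\psi_{cond}$ are monotone. So are the Mallows and Schweppe scores built from bounded weights and a nondecreasing Lipschitz function of $\sigma$, after centering and multiplication by a constant.

**THEOREM 4.2:** *A monotone score with $s(\psi)\le b$ exists if and only if (3.3) has a solution. In that case form $\psi_{cond}$ with $B_\infty$, which is the only solution when $b>b_0$. Then every monotone score with $s(\psi)\le b$ satisfies*

$$W(\psi)\le W(\psi_{cond}),\qquad D(\psi)\le D(\psi_{cond}),$$

*and, for every convex function $\Gamma:\mathbb R^p\to\mathbb R$,*

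$$E\,\Gamma(\ell-\psi_{cond})\le E\,\Gamma(\ell-\psi). \tag{4.2}$$

*For $\Gamma(u)=|u|^2$, equality holds only if $\psi=\psi_{cond}$.*

**PROOF:** A solution of (3.3) gives a monotone score with sensitivity at most $b$. Conversely, let $\psi=\xi z$ be such a score and put $W=W(\psi)$. The condition $s(\psi)\le b$ says that $|\xi|\le a_W$. Lemma 3.1 i) gives $W\le S(W)$, and Theorem 4.1 i) gives $W\le B_\infty$. So $B_\infty$ is nonsingular, and $|\xi|\le a$ with $a=a_{B_\infty}$. The inequality for $D(\psi)=E(\xi\sigma zz^T)$ now follows from Lemma 3.1 i).

For (4.2), fix $x$ and let $g(t)=\Gamma(tz)$, with right derivative $g'$. The quantity $\sigma-\xi_a$ exceeds $\gamma$ only where $\xi_a=a$, and is below $\gamma$ only where $\xi_a=-a$. Hence
$$g(\sigma-\xi)-g(\sigma-\xi_a)\ \ge\ g'(\sigma-\xi_a)(\xi_a-\xi)\ \ge\ g'(\gamma)(\xi_a-\xi).$$
The last term has conditional mean zero, which proves (4.2). For $\Gamma(u)=|u|^2$ the first inequality is strict wherever $\xi z\ne\xi_az$. $\square$

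**REMARKS:**

i) Neither the class nor the criterion in (4.2) refers to $\psi_{cond}$. Theorem 4.2 does not order the matrices $V(\psi)$. Ruppert (1985) showed that a uniformly smallest covariance matrix need not exist under a bound on $s(\psi)$.

ii) By Theorems 3.1 and 4.2, $b_0$ is the infimum of the sensitivities of monotone scores. In logistic regression with a design giving no mass to proper subspaces, Theorem 2.1 shows that it is the infimum over all scores.

iii) With $F$ the empirical distribution, (3.3) is the equation which KSC use to estimate $B$ at a given $\theta$. If $b<b_0$, the range of $B_\infty$ identifies a subspace responsible for the failure.

## 5. EXAMPLES

**Example 5.1: Logistic Regression with Normal Predictors.** Let $x$ consist of an intercept and a nonsingular normal vector, and suppose that $x^T\theta$ is $N(0,\omega^2)$ with $\omega>0$. Then
$$b_0^2=\frac{p}{2\exp(\omega^2/2)\,\Phi(-\omega)} ,$$
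where $\Phi$ is the standard normal distribution function. For $\omega=1,2,5,10$, the values of $b_0p^{-1/2}$ are about $1.38$, $1.72$, $2.55$ and $3.56$.

The unconditional equations of Stefanski et al. (1986) behave differently. They are the case of (1.5) in which the pair $(y,x)$ is treated as the response. For either value of $y$ and any $e\ne0$, the function $\{y-\pi(x)\}e^Tx$ is analytic and nonconstant in the normal predictors. So all $\alpha_L$ vanish, and a solution exists for every $b^2>p$. The factor $b_0p^{-1/2}$ is thus the price of conditional unbiasedness.

**Example 5.2: Rare Events in a Subgroup.** Consider logistic regression with $N$ fixed design points, and suppose that one predictor vanishes outside a subgroup. Let $n_*$ be the expected number of successes in that subgroup. Since $\kappa\le2\pi$, the hyperplane on which the predictor vanishes gives
$$b_0^2\ge N/(2n_*).$$

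In the food stamp data discussed by KSC, $N=150$ and $p=4$, and six persons with tenancy participate in the program. At the maximum likelihood estimate the likelihood equations give $n_*=6$. At this parameter value (3.3) therefore has no solution for $4\le b^2<12.5$. The Huber fits reported by KSC use $b^2\ge30.25$, which is above this lower bound.

**Example 5.3: Linear Regression with Unknown Scale.** With normal errors and $d$ regression coefficients, $p=d+1$ and $\ell$ is proportional to $(\varepsilon x^T,\varepsilon^2-1)^T$, where $\varepsilon$ is standard normal. This is not of the form (3.1), but Theorem 3.2 iii) applies.

Given $x$, the values of $\ell$ span the space generated by $(x^T,0)^T$ and the last coordinate vector. Separating the subspaces which contain that vector from those which do not, we find
$$b_-^2=b_+^2=\max\left\{d+1,\ \max_M\frac{d-\dim M}{\Pr(x\notin M)}\right\},$$
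where $M$ ranges over the proper subspaces of $\mathbb R^d$.

## 6. CONCLUSIONS

In generalized linear models the existence assumption of KSC can be replaced by the explicit inequality $b>b_0$. Above $b_0$ there is exactly one self-optimal estimator, and its matrix $B$ is found by a globally convergent iteration. Its score is also the best monotone approximation to the likelihood score under every convex loss. Below $b_0$ there is no self-optimal estimator. The threshold exceeds $p^{1/2}$ when the design concentrates too much on a subspace or when atoms of the response make $\kappa<1$.

In general models the threshold is exact under the analyticity condition of Theorem 3.2 iii). Outside the form (3.1), we have not decided existence for $b_-\le b\le b_+$, and we make no claim of uniqueness. All our results concern a fixed value of $\theta$. They do not address the joint solution of the sample equations for $\theta$ and $B$.

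## REFERENCES

Auderset, C., Mazza, C. and Ruh, E.A. (2005). Angular Gaussian and Cauchy estimation. *Journal of Multivariate Analysis* 93, 180–197.

Bennett, J., Carbery, A., Christ, M. and Tao, T. (2008). The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis* 17, 1343–1415.

Dümbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. *Statistics Surveys* 9, 32–105.

Hampel, F.R., Ronchetti, E., Rousseeuw, P.J. and Stahel, W. (1986). *Robust Statistics: The Approach Based on Influence Functions.* Wiley, New York.

Huber, P.J. (1981). *Robust Statistics.* Wiley, New York.

Kent, J.T. and Tyler, D.E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics* 19, 2102–2119.

Krasker, W.S. and Welsch, R.E. (1982). Efficient bounded-influence regression estimation. *Journal of the American Statistical Association* 77, 595–604.

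Künsch, H.R., Stefanski, L.A. and Carroll, R.J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *Journal of the American Statistical Association* 84, 460–466.

Mancini, L., Ronchetti, E. and Trojani, F. (2005). Optimal conditionally unbiased bounded-influence inference in dynamic location and scale models. *Journal of the American Statistical Association* 100, 628–641.

Maronna, R.A. (1976). Robust M-estimators of multivariate location and scatter. *Annals of Statistics* 4, 51–67.

Rieder, H. (1994). *Robust Asymptotic Statistics.* Springer, New York.

Ruppert, D. (1985). On the bounded-influence regression estimator of Krasker and Welsch. *Journal of the American Statistical Association* 80, 205–208.

Stefanski, L.A., Carroll, R.J. and Ruppert, D. (1986). Optimally bounded score functions for generalized linear models with applications to logistic regression. *Biometrika* 73, 413–424.
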